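# A Direct Convergence Proof for a Kuhn-Tucker Algorithm with Linear Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the convergence theorem of Schultz [1971] for Rosen's Kuhn-Tucker algorithm with ε tolerances. For a continuously differentiable objective and finitely many linear inequality constraints, every limit point of the iterates is shown to be a Kuhn-Tucker point, provided each line search attains its minimum. This includes Schultz's case, a convex objective on a compact polyhedron. The proof uses the nearest point inequality, the mean value theorem and the triangle inequality, once each. It needs no auxiliary lemma, no argument by contradiction, and no subsequence other than the one defining the limit point. Brief proofs of Schultz's two general convergence theorems are also included.

## 1. Introduction

A feasible direction method which looks only at active constraints may have its steps cut short by inactive ones, and may then stall away from any stationary point. The usual remedy is to treat nearly active constraints as active and to halve the tolerance whenever the resulting direction is too short. Schultz [1971] applied this remedy to an algorithm suggested by Rosen [1965], and proved convergence for a convex, continuously differentiable function on a compact polyhedron. We take this to be the main theorem of his report. The general convergence conditions which precede it are adapted from Zangwill [1969] and have very short proofs.

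Schultz's argument rests on a theorem about least squares multipliers, a continuity theorem for the least squares residual, and a lemma on the tolerances. It concludes by passing through four nested subsequences in order to control the step lengths and produce a limiting direction. We avoid this by testing each line search at one explicit point, determined by the square root of the decrease which that search achieved. A single inequality then shows that the tolerances tend to zero, and stationarity is read off from the last tolerance rejected.

Section 2 contains the definitions. Section 3 proves the general sufficiency and necessity theorems for completeness; there we only condense Schultz's reasoning. Section 4, which does not depend on section 3, contains the simplified proof for the Kuhn-Tucker algorithm. In section 5 we compare it with other proofs and identify the ideas taken from earlier work.

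## 2. The Minimization Problem and Notation

We consider the problem

(2.1) minimize $f(x)$ subject to $x\in X\subset R^n$.

Its solution set is denoted by $U$, and a set $S\subset X$ of *stationary points* is given. The inner product of vectors $x$ and $y$ is written $xy$, and $\|\cdot\|$ is the Euclidean norm. The letter $K$ denotes an infinite set of positive integers.

**(2.2) Definition.** An algorithm generating $x_1,x_2,\ldots$ in $X$ is *convergent* if all limit points of this sequence belong to $S$. When the algorithm terminates, its last point counts as the only limit point.

Schultz's conditions involve a continuous function $Z:X\to R$. The last two apply only to runs which do not terminate.

(2.3) A point at which the algorithm terminates belongs to $S$.

(2.4) For each $k$, we have $Z(x_\ell)\le Z(x_k)$ for all sufficiently large $\ell$.

(2.5) For each limit point $\bar x\notin S$, the value $Z(\bar x)$ is defined and exceeds some $Z(x_k)$.

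## 3. Convergence Theorems

**(3.1) Theorem (Sufficiency).** An algorithm satisfying 2.3 - 2.5 for a continuous $Z$ is convergent.

*Proof:* Terminating runs are covered by 2.3. For any other run put $L=\limsup Z(x_j)$. A limit point $\bar x\notin S$ would give, for some $k$,
$$Z(x_k)<Z(\bar x)\le L\le Z(x_k),$$
by 2.5, continuity and 2.4 respectively. Q.E.D.

**(3.2) Theorem (Necessity).** Let $f$ be continuous and $S=U$. Suppose that a convergent algorithm keeps its iterates in a compact set and terminates upon reaching $U$. Then 2.3 - 2.5 hold with $Z=f$.

*Proof:* Conditions 2.3 and 2.5 are immediate from 2.2. In a run which does not terminate, compactness gives a limit point at which $f$ equals $\limsup f(x_j)$. This point lies in $U$ and no $x_k$ does. Hence $\limsup f(x_j)<f(x_k)$ for every $k$, which implies 2.4. Q.E.D.

## 4. The Kuhn-Tucker Algorithm

From now on we assume:

(4.1) $X=\{x\mid n_ix\le b_i,\ i=1,\ldots,m\}$, where $\|n_i\|=1$ for each $i$.

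(4.2) $f$ is continuously differentiable on an open set containing $X$.

We call $b_i-n_ix$ the *slack* of constraint $i$ at $x$. For $x\in X$ and $\eta\ge0$ define

(4.3) $I(x,\eta)=\{i\mid b_i-n_ix\le\eta\}$,

(4.4) $C(x,\eta)=\big\{\sum_{i\in I(x,\eta)}u_in_i \ \big|\ u_i\ge0\big\}$, an empty sum being $0$,

(4.5) $v(x,\eta)=$ the shortest vector in $\nabla f(x)+C(x,\eta)$, and $\phi(x,\eta)=\|v(x,\eta)\|^2$.

The shortest vector exists and is unique because a finitely generated cone is closed and convex (Rockafellar [1970], Theorem 19.1). The stationary points are

(4.6) $S=\{x\in X\mid\phi(x,0)=0\}$.

Thus $x\in S$ means that $-\nabla f(x)$ is a nonnegative combination of the normals active at $x$, which is the Kuhn-Tucker condition.

**THE ALGORITHM**

Fix $x_1\in X$, $\varepsilon>0$ and $p>0$, and begin with $j=1$.

*Step 1.* Terminate if $\phi(x_j,0)=0$.

*Step 2.* Try the pairs $(2^{-k}\varepsilon,\,2^{-k}p)$ for $k=0,1,2,\ldots$, and accept the first pair $(\varepsilon_j,p_j)$ for which $\phi(x_j,\varepsilon_j)\ge p_j$. Put $s_j=v(x_j,\varepsilon_j)$.

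*Step 3.* Let $x_{j+1}$ minimize $f$ over the part of the ray $\{x_j-\lambda s_j\mid\lambda\ge0\}$ lying in $X$. Increase $j$ by one and go to Step 1.

This is Schultz's algorithm 5.25 - 5.28, with the halving loop written as one step. The loop is finite, since $\phi(x_j,\eta)=\phi(x_j,0)>0$ as soon as $\eta$ is smaller than every positive slack at $x_j$.

**(4.7) Theorem.** Assume 4.1 and 4.2, and suppose that the minimum in Step 3 is attained at every iteration, as it is when $X$ is compact. Then the algorithm is convergent.

*Proof:* Termination occurs only in $S$, so consider an infinite run with $x_j\to\bar x$, $j\in K$. Then $\bar x\in X$. All limits below are taken along $K$.

*(a) The accepted pair gives a feasible descent segment.* Since $s_j$ is the shortest vector of the convex set $\nabla f(x_j)+C(x_j,\varepsilon_j)$, we have $s_j(w-s_j)\ge0$ for every $w$ in that set. Put $h_j=\varepsilon_js_j/\|s_j\|$. The choices $w=s_j+n_i$ and $w=\nabla f(x_j)$ give

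$$n_ih_j\ge0\quad\text{for } i\in I(x_j,\varepsilon_j),\qquad\quad \nabla f(x_j)h_j\ \ge\ \varepsilon_j\|s_j\|\ \ge\ \varepsilon_j\sqrt{p_j}\ >0. \tag{4.8}$$

Every constraint outside $I(x_j,\varepsilon_j)$ has slack greater than $\varepsilon_j=\|h_j\|$. Hence the segment $[x_j,\,x_j-h_j]$ lies in $X$ and is searched in Step 3.

*(b) The tolerances tend to zero.* By (a) the values $f(x_j)$ decrease strictly, and they converge because a subsequence tends to $f(\bar x)$. Therefore
$$t_j=\sqrt{f(x_j)-f(x_{j+1})}$$
is positive and tends to $0$. Once $t_j\le1$, Step 3 and the mean value theorem give
$$t_j^2\ \ge\ f(x_j)-f(x_j-t_jh_j)\ =\ t_j\,\nabla f(\xi_j)h_j$$
for some $\xi_j$ with $\|\xi_j-x_j\|\le t_j\varepsilon$. Dividing by $t_j$ and using 4.8,

$$\varepsilon_j\sqrt{p_j}\ \le\ t_j+\varepsilon\,\|\nabla f(x_j)-\nabla f(\xi_j)\|\ \to\ 0, \tag{4.9}$$

since both $x_j$ and $\xi_j$ tend to $\bar x$. The ratio $\varepsilon_j/p_j$ is constant, so $\varepsilon_j\to0$ and $p_j\to0$.

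*(c) The last rejected pair gives stationarity.* For large $j\in K$ we have $\varepsilon_j<\varepsilon$, so the pair $(2\varepsilon_j,2p_j)$ was tried and rejected. Also, for large $j\in K$, each constraint with positive slack at $\bar x$ has slack greater than $2\varepsilon_j$ at $x_j$, so that $C(x_j,2\varepsilon_j)\subset C(\bar x,0)$. The set $\nabla f(\bar x)+C(\bar x,0)$ therefore contains $v(x_j,2\varepsilon_j)+\nabla f(\bar x)-\nabla f(x_j)$, and

$$\sqrt{\phi(\bar x,0)}\ \le\ \sqrt{2p_j}+\|\nabla f(\bar x)-\nabla f(x_j)\|\ \to\ 0. \tag{4.10}$$

Thus $\bar x\in S$. Q.E.D.

**Remarks:** (1) Schultz assumes in addition that $X$ is compact and $f$ is convex. Compactness ensures that limit points exist. Convexity makes each of them a solution of 2.1: writing $\nabla f(\bar x)=-\sum u_in_i$ with $u_i\ge0$ over the constraints active at $\bar x$, we have for $y\in X$
$$f(y)-f(\bar x)\ \ge\ \nabla f(\bar x)(y-\bar x)\ =\ \sum u_i(b_i-n_iy)\ \ge\ 0 .$$

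(2) Conditions 2.3 - 2.5, which Schultz verifies on the way to convergence, also follow with $Z=f$. The first is Step 1, the second holds because $f(x_j)$ decreases, and the third holds because no limit point lies outside $S$.

(3) The proof uses Step 3 only to know that $x_{j+1}\in X$ and that $f(x_{j+1})$ is at most the minimum of $f$ on $[x_j,\,x_j-h_j]$. If the search is confined to this compact segment, the attainment hypothesis is automatic even for unbounded $X$.

## 5. Relations To Other Convergence Proofs

We first compare with Schultz [1971]. The inequalities 4.8 are due to Rosen [1965]. Schultz obtains them in his Theorem 5.16 by differentiating with respect to the multipliers, whereas we use the standard nearest point inequality. Part (c) is the contrapositive of his Lemma 5.38, but the triangle inequality replaces his continuity theorem 5.29 and the selection of a fixed index set. The main saving is in (b). The explicit segment from (a) and the estimate 4.9 replace his four nested subsequences, his proof that the maximal steps do not tend to zero, and his construction of a limiting segment. A journal article on the algorithm, Schultz [1973], was not available to us, so this comparison refers to the report.

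The shortest alternatives known to us use one of two general theorems.

- In the scheme of Polak [1971], one fixes a nonstationary point and chooses a tolerance, a neighborhood and a step which give a uniform decrease on that neighborhood. An abstract theorem then supplies a contradiction.
- In the theory of gradient related directions (Bertsekas [1999], sections 1.2 and 2.2), one first verifies a condition on the directions, which here amounts to (a) and (c). The general theorem is proved by contradiction for the Armijo rule, using a convergent subsequence of directions, and is then transferred to line minimization.

Either route needs the facts in (a) and (c) as well. The estimate 4.9 takes the place of everything else, including the general theorem.

The individual tools are classical. The ε tolerances go back to Zoutendijk [1960]. The feasibility of a step of length ε in the cone determined by the ε active constraints is used in direct search by Kolda, Lewis and Torczon [2006]. Driving a tolerance to zero and then examining a failed trial is a familiar pattern there, in the analysis of the Armijo rule, and in nonsmooth methods such as those of Kiwiel [2007] and Mankau and Schuricht [2019]. The last two methods have a sufficient decrease test built into the algorithm. The Kuhn-Tucker algorithm has none, and the trial point $x_j-t_jh_j$ serves that purpose in the proof. The square root simply balances the two sides of the usual mean value estimate, and we claim no priority for that device. The contribution of this paper is the arrangement (a) - (c), which proves Schultz's theorem directly and under the weaker hypotheses of Theorem 4.7.
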